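# The distance from the law of the number of distinct values to mixtures of uniform laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K_n$ count the distinct values in the first $n$ terms of an infinite exchangeable sequence. Zhu proved that every law of $K_3$ is a mixture of the laws obtained by uniform sampling, the case of all distinct values being included as a limit, and conjectured the same for larger $n$. We find the order of the error in this statement. Every law of $K_n$ is within total variation distance $O(n^{-2})$ of such a mixture. For every sufficiently large $n$, sampling from a suitable number of equal atoms and one atom of half their weight gives a law whose distance from all such mixtures is at least a constant times $n^{-2}$.

## 1 Introduction

Given an infinite exchangeable sequence $(X_1,X_2,\ldots)$, put $K_n:=\#\{X_1,\ldots,X_n\}$, and regard its law as a vector in $\mathbb R^n$. Write $K_{n,m}$ for this count when the $X_i$ are i.i.d. and uniform on $m$ points. Its law is
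$$\boldsymbol v_{n,m}(k)=S(n,k)\,(m)_k/m^n,\tag{1}$$
where $S(n,k)$ is a Stirling number of the second kind and $(m)_k$ is a falling factorial. Put $K_{n,\infty}=n$ and $V_n:=\{\boldsymbol v_{n,m}:1\le m\le\infty\}$. This set and its convex hull are compact. Our subject is the following question.

> How far from $\operatorname{conv}(V_n)$ can the law of $K_n$ be?

The count $K_n$ is the basic statistic of the occupancy problem [3]. For general i.i.d. sampling, Hwang and Janson [2] proved a local limit theorem and Barbour [1] proved a translated Poisson approximation. Their accuracy is measured by the reciprocal of the standard deviation of $K_n$, which is never of smaller order than $n^{-1/2}$.

The question comes from Zhu [4], who proved that the distance is zero for $n=3$ and conjectured in his preprint that it is always zero. The published version includes contributions of Yakubovich. As we recall them, they confirm the conjecture for $n=4,5$ and give counterexamples beginning at $n=6$. We do not use those results, and claim no priority for the failure of the conjecture itself. Our contribution is the size of that failure.

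For a law $\boldsymbol P$ on $\{1,\ldots,n\}$, let
$$\operatorname{dist}(\boldsymbol P):=\min\{\|\boldsymbol P-\boldsymbol P'\|:\boldsymbol P'\in\operatorname{conv}(V_n)\},$$
where $\|\cdot\|$ is the $\ell^1$ norm.

**Theorem 1.** *Fix a sufficiently large $\lambda$ and put $m=\lfloor n/\lambda\rfloor$. Let $\boldsymbol P$ be the law of $K_n$ for i.i.d. sampling from*
$$\frac1{2m+1}\,(\underbrace{2,\ldots,2}_{m},1).$$
*There is $c=c(\lambda)>0$ such that $\operatorname{dist}(\boldsymbol P)\ge cn^{-2}$ for all sufficiently large $n$.*

**Theorem 2.** *There is an absolute constant $C$ such that $\operatorname{dist}(\boldsymbol P)\le Cn^{-2}$ whenever $\boldsymbol P$ is the law of $K_n$ for an infinite exchangeable sequence.*

**Corollary 3.** *For every infinite exchangeable sequence and every $f:\{1,\ldots,n\}\to[0,1]$,*
$$\mathbb Ef(K_n)\le\max_{1\le m\le\infty}\mathbb Ef(K_{n,m})+Cn^{-2}.$$
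*No error term of order $o(n^{-2})$ is valid for all such sequences and functions.*

Informally, each moment matched by a mixture gains a factor $n^{-1/2}$. Three moments can always be matched closely enough, while the example shows that the fourth cannot.

Section 2 sets up the generating functions. Section 3 proves Theorem 1. Theorem 2 is proved in Sections 4 and 5, according to the average number of observations per distinct value, which we call the load. Section 6 deduces the corollary.

## 2 Preliminaries

Conditioning independent counts on their sum is classical [3]. The two-variable saddle-point method, and the choice between counting repeats and counting empty cells, follow [2]. The stepwise moment matching used later is a form of Lindeberg's replacement argument.

A *scheme* is a finite family of independent nonnegative integer random variables $N_1,\ldots,N_L$, called *cells*. Put
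$$N=\sum N_i,\qquad K=\#\{i:N_i>0\},\qquad y_i=\mathbb EN_i,\qquad q_i=\mathbb P(N_i=0).$$
The *law of the scheme* is the law of $K$ given $N=n$. Expectations are unconditional unless indicated otherwise. The scheme is *balanced* if $\mathbb EN=n$. Poisson cells with means $np_i$ give the law of $K_n$ for sampling from $(p_i)$. *Tilting* by $e^\alpha$ means multiplying each $\mathbb P(N_i=k)$ by $e^{\alpha k}$ and renormalizing. It does not change the law of the scheme.

Suppose we reveal information $\mathcal H$ about a balanced Poisson scheme, given which the cells remain independent. Its law is then a mixture of the laws of the conditional schemes. Since $\mathbb P(N=n)\asymp n^{-1/2}$, an event of probability $p$ has weight $O(p\sqrt n)$ in this mixture. By Jensen's inequality and a Chernoff bound,
$$|\mathbb E(N\mid\mathcal H)-n|\le n^{2/3}\tag{2}$$
outside an event of probability $O(e^{-cn^{1/3}})$.

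Let $U=\{s:|s-1|<1/100\}$ and $\varphi(s)=s-1-\log s$. For a holomorphic function $b$ on $U$ with supremum norm $\|b\|_U$, define
$$I(b)=\frac1{2\pi}\int_{|\theta|\le1/200}\exp\big(n\varphi(e^{i\theta})+b(e^{i\theta})\big)\,d\theta.$$

**Lemma 4.** *There is an absolute $\varepsilon_0\in(0,1/2)$ with the following properties for large $n$. If $\|b\|_U<3\varepsilon_0n$, then $n\varphi+b$ has a unique critical point $s_b$ in $|s-1|<1/1000$, and $s_b=1+O(\|b\|_U/n)$. Moreover $I(0)\asymp n^{-1/2}$ and*
$$I(b)=I(0)e^{\Lambda(b)},\qquad \Lambda=\Lambda^0+\Lambda^1,\qquad \Lambda^0(b)=n\varphi(s_b)+b(s_b),\qquad|\Lambda^1|\le1.$$
*Both $\Lambda^0$ and $\Lambda^1$ are holomorphic in $b$ and vanish at $0$. On $\|b\|_U\le\varepsilon_0n$ their Lipschitz constants are $O(1)$ and $O(1/n)$ respectively. The derivative of $\Lambda^0$ in direction $\beta$ is $\beta(s_b)$.*

*Proof.* Rouché's theorem gives a unique, simple critical point, which depends holomorphically on $b$. Move the path to the arc $s_be^{i\theta}$, $|\theta|\le1/200$, adding two segments of length $O(\varepsilon_0)$.

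For small $\varepsilon_0$, the function $\psi(\theta)=(\varphi+b/n)(s_be^{i\theta})$ satisfies $\psi'(0)=0$, $|\psi''+1|\le1/50$ and $\psi'''=O(1)$. The added segments are exponentially negligible relative to $e^{\Lambda^0(b)}$. Laplace's method gives, uniformly,
$$I(b)=e^{\Lambda^0(b)}(-2\pi n\psi''(0))^{-1/2}(1+o(1)).$$
So $\Lambda^1$ can be defined by the principal logarithm, with $|\Lambda^1|\le1$. Since $\Lambda^0=O(n)$, Cauchy's estimates give the Lipschitz bounds. The derivative formula holds because $s_b$ is critical. ∎

We take either $T_i=(N_i-1)_+$ or $T_i=\mathbf 1\{N_i=0\}$, and put $T=\sum T_i$. Given $N=n$, this is $n-K$ or $L-K$. For a balanced scheme, write
$$b_i(\zeta,s)=\log\mathbb E[\zeta^{T_i}s^{N_i}]-y_i(s-1),\qquad b=\sum b_i,\qquad\tau=\zeta-1.$$
Let $B_y$ be the function $b_i$ of a Poisson cell with mean $y$. Wherever the arguments of $\Lambda$ have norm at most $\varepsilon_0n$, put
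$$\Psi(\zeta)=\Lambda(b(\zeta,\cdot))-\Lambda(b(1,\cdot)),\qquad\Psi_m(\zeta)=\Lambda(mB_{n/m}(\zeta,\cdot)).$$
Here $m$ may be complex. A superscript $0$ means that $\Lambda$ is replaced by $\Lambda^0$.

For a chosen $\phi_0\in(0,\pi]$, let $[H]$ be the vector with coordinates
$$\frac1{2\pi}\int_{|\phi|\le\phi_0}H(e^{i\phi})e^{-ik\phi}\,d\phi,$$
where $k$ runs over the $n$ values of $T$ corresponding to $1\le K\le n$. Suppose that, for $|\zeta|=|s|=1$,
$$|\mathbb E\zeta^Ts^N|\le Ce^{-cn}\quad\text{if }|\arg s|>1/200\text{ or }|\arg\zeta|>\phi_0.\tag{3}$$
At $\zeta=1$ the critical point is $1$, so $I(b(1,\cdot))\asymp n^{-1/2}$. Fourier inversion therefore gives
$$\text{law of the scheme}=[e^\Psi]+O(e^{-cn}).\tag{4}$$

**Lemma 5.** *Let $F,G$ be holomorphic near $\{\zeta=e^z:|\operatorname{Re}z|\le\phi_0/4,\ |\operatorname{Im}z|\le\phi_0\}$. Suppose that on this set $|G|\le|\tau|^j$ and one of the following holds:*

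*(a) $\phi_0=\pi$ and $|F-\nu\tau|\le\nu|\tau|^2/4$, with $\nu\ge0$;*

*(b) $\phi_0<\pi$ and $|F-k_0z-\nu z^2/2|\le\nu|z|^2/4$, with $k_0$ real and $\nu\ge cn$.*

*Then $\|[\zeta^lGe^F]\|\le C(1+\nu)^{-j/2}$ for every integer $l$, where $C$ depends only on $j,\phi_0,c$.*

*Proof.* The factor $\zeta^l$ only shifts the indices. In case (a) put $k_0=\nu$. Let $x_0=\phi_0/(4\sqrt{1+\nu})$. In both cases,
$$\operatorname{Re}F(e^{x+i\phi})\le k_0x+C-c'\nu\phi^2\qquad(|x|\le x_0).$$
Move the path for coordinate $k$ to $x=\pm x_0$, with the sign of $k-k_0$. The new arc contributes at most $Ce^{-x_0|k-k_0|}(1+\nu)^{-(j+1)/2}$. In case (b) there are also two segments, contributing $O(e^{-c'n})$. Sum over the $n$ coordinates. ∎

We also need a variance identity. Implicit differentiation at the critical point gives
$$\Psi^0(e^z)=z\,\mathbb ET+\tfrac12\sigma^2z^2+\cdots,\qquad\sigma^2=\operatorname{Var}K-\frac{\operatorname{Cov}(K,N)^2}{S},\qquad S=\operatorname{Var}N.$$
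For $\lambda>0$ put
$$m=n/\lambda,\qquad\rho=e^{-\lambda},\qquad D=1-\rho-\lambda\rho,\qquad D_2=\rho D-\lambda(\rho D)',$$
where the prime is differentiation in $\lambda$. For $\Psi_m^0$ the value of $\sigma^2$ is $m\rho D$, whose derivative in $m$ is $D_2$. Define
$$d_i=y_i-\lambda,\qquad\delta_i=q_i-\rho+\rho d_i,\qquad x_i=1-\delta_i/D,$$
$$h_i=\operatorname{Var}N_i-y_i+d_i^2-\lambda^2\delta_i/D,\qquad W_i=\rho^2h_i+\delta_i(D-\delta_i).$$
Expanding both sides shows that
$$\operatorname{Var}(\mathbf 1\{N_i>0\}-\rho N_i)=W_i+x_i\rho D+(y_i-\lambda x_i)(\rho D)'.$$
With $\Gamma=\operatorname{Cov}(K-\rho N,N)=\sum(y_iq_i-\rho\operatorname{Var}N_i)$, summation gives
$$\sigma^2-m\rho D=\sum W_i-\Gamma^2/S+D_2\Big(\sum x_i-m\Big).\tag{5}$$

**Notations and conventions.** Throughout the proofs $n$ is large. The positive constants $c,C$ may change from line to line. A function $F$ of $\zeta$ is also regarded as a function of any rescaling of $\tau$. All Taylor coefficients used to determine mixing weights are real.

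## 3 The lower bound

Write $\nabla_hg(k)=g(k+h)-g(k)$. The example will violate the following property of mixtures.

**Lemma 6.** *Let $M<n$ and $\boldsymbol P'\in\operatorname{conv}(V_n)$. Then*
$$\nabla_h^4(\boldsymbol P'/\boldsymbol v_{n,M})(k)\ge0\qquad(h\ge1,\ 1\le k\le M-4h).$$

*Proof.* The operator $\nabla_h^4$ is a sum of translates of $\nabla_1^4$, so take $h=1$. By linearity take $\boldsymbol P'=\boldsymbol v_{n,l}$.

If $l\le M$, then (1) shows that the ratio is a positive multiple of $\binom{M-k}{M-l}$. The fourth difference of this is $\binom{M-k-4}{M-l-4}\ge0$. If $M<l<\infty$, the ratio is a positive multiple of
$$\int_0^1x^{M-k}(1-x)^{l-M-1}\,dx,$$
and $\nabla_1^4x^{-k}\ge0$. For $l=\infty$ the ratio is zero. ∎

*Proof of Theorem 1.* Put $M=m+2$. Distinguishing whether the small atom appears gives, for $1\le k\le M$,
$$\frac{\boldsymbol P(k)}{\boldsymbol v_{n,M}(k)}=\Big(\frac M{m+1/2}\Big)^n\,\frac{(M-k)(M-1-k)+(M-k)k\,r_k}{M(M-1)},\tag{6}$$
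where
$$r_k=\frac{\text{coefficient of }t^n\text{ in }(e^t-1)^{k-1}(e^{t/2}-1)}{\text{coefficient of }t^n\text{ in }(e^t-1)^k}.$$

Parametrize $k=(n/\lambda)(1+x/\lambda)$, allowing complex $x$ with $|x|<1$, and set
$$b_x(s)=\frac{nx}\lambda(s-1)+k\log(1-e^{-\lambda s}),\qquad\beta(s)=-\frac{\lambda s}2-\log(1+e^{-\lambda s/2}).$$
Then $e^{-\lambda k}(e^{\lambda s}-1)^ks^{-n}=e^{n\varphi+b_x}$, and $\|b_x\|_U\le n/\lambda$ for large $\lambda$.

For integer $k$, apply Cauchy's formula on $|s|=1$. Outside the arc defining $I$, the normalized integrands of both numerator and denominator are $O(e^{-c_0n})$ with $c_0$ absolute, since there $|e^{\lambda s}-1|\le2e^{\lambda\cos(1/200)}$. Lemma 4 gives $|I(b_x)|\ge cn^{-1/2}e^{-Cn/\lambda}$ with $C$ absolute. For large fixed $\lambda$ it follows that
$$r_k=\psi_n(x)+O(e^{-cn}),\qquad\psi_n(x)=\exp\big(\Lambda(b_x+\beta)-\Lambda(b_x)\big).$$

The critical point $s(x)$ for $b_x$ does not depend on $n$, and satisfies $1/s(x)=1+x/\lambda+O(e^{-0.99\lambda})$. Adding a bounded function to $b_x$ moves it by $O(1/n)$. By Lemma 4, the holomorphic functions $\psi_n$ converge uniformly to
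$$e^{\beta(s(x))}=e^{-\lambda/2}\big(e^{x/2}+O(1/\lambda)\big),$$
with an absolute implied constant.

Thus (6) is the sum of a quadratic polynomial in $k$, an error $O(e^{-cn})$, and a holomorphic function $g_n(x)$ converging uniformly to
$$g(x)=\frac{e^\lambda}\lambda\big(-xe^{x/2}+O(1/\lambda)\big).$$
The fourth derivative of $-xe^{x/2}$ is $-(8+x)e^{x/2}/16$. By Cauchy's estimates, $g_n^{(4)}\le-c$ on $[-1/2,1/2]$ once $\lambda$ and then $n$ are large.

Let $\mu=M(1-e^{-n/M})$ and $h=\lfloor\sqrt n\rfloor$. The range $|k-\mu|\le6\sqrt n$ corresponds to $x=-\lambda e^{-\lambda}+o(1)$. In this range, therefore,
$$\nabla_h^4(\boldsymbol P/\boldsymbol v_{n,M})(k)\le-c(h/n)^4\le-c'n^{-2}.$$
The local limit theorem [2, Theorem 2.4] states that, uniformly in real $x$,
$$\boldsymbol v_{n,M}(\lfloor\mu+x\sigma\rfloor)=\frac{e^{-x^2/2}}{\sqrt{2\pi}\,\sigma}+O(\sigma^{-2}),$$
where $\sigma^2=Me^{-n/M}\big(1-(1+n/M)e^{-n/M}\big)\asymp n$. Hence $\boldsymbol v_{n,M}(k)\ge cn^{-1/2}$ in the same range.

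By Lemma 6, every $\boldsymbol P'\in\operatorname{conv}(V_n)$ satisfies
$$\sum_{i=0}^4|(\boldsymbol P-\boldsymbol P')(k+ih)|\ge cn^{-5/2}\qquad(\lfloor\mu\rfloor\le k<\lfloor\mu\rfloor+h).$$
These $h$ progressions are disjoint, and summing over them proves the theorem. ∎

## 4 Small and moderate loads

In this section $T_i=(N_i-1)_+$. A *shifted* cell with parameter $a$ has the law of $1+\operatorname{Poisson}(a)$.

**Proposition 7.** *Fix $A\ge1$. For a balanced scheme of Poisson and shifted cells, define $\lambda>0$ by $(n/\lambda)(1-e^{-\lambda})=\mathbb EK$. Suppose that*

- *$\lambda\le A$, and $\min(y_i,1)\le A\lambda$ for each Poisson cell;*
- *each shifted cell has $a_i\ge2\lambda$, and the number $J$ of shifted cells is at most $\varepsilon_0\mathbb EK$.*

*Then the law $\boldsymbol P$ of the scheme satisfies $\operatorname{dist}(\boldsymbol P)\le C_An^{-2}$.*

We first show that the scheme has more variance than the uniform scheme with the same mean, and that this excess controls all other differences between them. We then supply the excess by randomizing the number of cells.

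Constants in this proof may depend on $A$. The choice of $\lambda$ gives
$$\sum x_i=m,\qquad\sum(y_i-\lambda x_i)=0,\qquad\mathbb ET\asymp n\lambda,\qquad D\asymp\lambda^2.$$
Put $f_i=\delta_i/\rho$. This equals $e^{-d_i}-1+d_i$ for a Poisson cell and $a_i-\lambda$ for a shifted cell. Define $\mathcal E_i=\min(1,y_i/\lambda)f_i/\lambda$ and $\mathcal E=\sum\mathcal E_i$. Then
$$\mathcal E_i\asymp\begin{cases}y_id_i^2/\lambda^2&\text{for a Poisson cell with }y_i\le2\lambda,\\ y_i&\text{for a Poisson cell with }y_i>2\lambda,\\ a_i/\lambda&\text{for a shifted cell.}\end{cases}\tag{7}$$
In particular $\mathcal E\le Cn$.

Let $\chi(x)=\{x\}(1-\{x\})$, where braces denote the fractional part. This is the least variance of an integer random variable with mean $x$, so $\chi$ is subadditive.

**Lemma 8.** *We have $0\le\Gamma\le C\lambda\mathcal E$ and*
$$\sum W_i-\Gamma^2/S\ge c\lambda^2\mathcal E,\qquad\sum W_i\ge D^2\chi(m)+c\lambda^2\mathcal E.$$

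*Proof.* Let $\kappa=\lambda^2\rho/D=\lambda^2/(e^\lambda-1-\lambda)$, so that $2-\kappa\ge\kappa\lambda/3$. Write $\Gamma=\sum\gamma_i$, where
$$\gamma_i=y_iq_i-\rho\operatorname{Var}N_i+\lambda\rho(y_i-\lambda x_i).$$
We omit the index $i$. For a Poisson cell,
$$h=d^2-\kappa f,\qquad\gamma=\rho(yf-h)=\rho\big((\lambda+\kappa)f-d(1-e^{-d})\big).$$
As a function of $y$, $\gamma$ vanishes at $0$ and has a double zero at $\lambda$. Its second derivative has the form $(y-y_0)e^{-y}$, and Rolle's theorem gives $0<y_0<\lambda$. Convexity on $[y_0,\infty)$ and then concavity on $[0,y_0]$ show that $\gamma\ge0$.

First consider a Poisson cell with $y\le\lambda$. The power series of $1/\kappa$ and $f/d^2$ give $h\ge\kappa yd^2/6$, so $\rho^2h\ge c\lambda^2\mathcal E_i$. Also $y/\lambda\le x\le1$, since $x$ is concave in $y$. Using $W=\rho^2h+D\rho xf$ and $\gamma\le\rho yf$, we obtain
$$W-D\gamma/\lambda\ge c\lambda^2\mathcal E_i,\qquad W-D^2\chi(x)\ge c\lambda^2\mathcal E_i.\tag{8}$$

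For a Poisson cell with $y>\lambda$, we have $d^2-2f-f^2=2e^{-d}(\sinh d-d)\ge0$ and $d(1-e^{-d})\ge f$. Therefore
$$W\ge\rho Df+\rho^2(2-\kappa)f,\qquad\gamma\le\rho(\lambda+\kappa-1)f.$$
In particular $\lambda+\kappa\ge1$. For a shifted cell, direct substitution gives equality in both relations, so again $\gamma\ge0$. For both kinds of cell, $D^2\chi(x)\le D^2(1-x)=\rho Df$, and
$$W-\frac{D\gamma}\lambda\ge\rho^2f\Big(2-\kappa-\frac{\lambda(\kappa-1)}\kappa\Big)\ge\frac{\rho^2f(2-\kappa)}4.$$
The last step uses $\lambda\le3(2-\kappa)/\kappa$ and $(\kappa-1)/\kappa^2\le1/4$.

Thus every cell satisfies (8) and $0\le\gamma_i\le C\lambda\mathcal E_i$. Finally, $S=n-J$ and $ye^{-y}\le1-e^{-y}$ give
$$\frac\Gamma S\le\frac{\mathbb EK-J}{n-J}-\rho\le\frac{\mathbb EK}n-\rho=\frac D\lambda.$$
Summing (8) completes the proof. ∎

Put
$$u=\lambda\tau,\qquad\Theta=\Psi-\Psi_m,\qquad\Phi_t=\Psi_{m/(1+t/n)}.$$
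Call a real $t$ with $|t|\le n/4$ *admissible* if $m/(1+t/n)$ is an integer. The gaps between admissible points are $O(\lambda)$.

**Lemma 9.** *There is a constant $r>0$ such that the following hold on $|u|<r$.*

*(i) $\Theta=O(\mathcal E)$, $\Theta-\Theta^0=O(\mathcal E/n)$, and*
$$\Theta^0=\frac{u^2}{2\lambda^2}\Big(\sum W_i-\Gamma^2/S\Big)+O(\mathcal E|u|^3).$$

*(ii) For $|t|\le n/4$, we have $\Phi_t=O(n)$, $\partial_t\Phi_t=O(1)$ and $\partial_t^2\Phi_t=O(1/n)$. The coefficient $\xi(t)$ of $u$ in $\Phi_t-\Phi_0$ satisfies*
$$\xi'(t)=D/\lambda^2+O((1+|t|)/n).$$

*(iii) For a suitable $\phi_0$, formula (4) holds for the scheme and for the uniform schemes at admissible $t$. If $t$ is real, $|t|\le n/4$, $0\le\theta\le1$, and $G$ is holomorphic with $|G|\le|u|^j$ for some $0\le j\le6$, then*
$$\|[Ge^{\Phi_t+\theta\Theta}]\|\le Cn^{-j/2}.\tag{9}$$

*Proof.* We have
$$B_y=\log\Big(1+s\int_0^ye^{-s(y-v)}(e^{usv/\lambda}-1)\,dv\Big)=\tau sy+\log\frac{1+\tau e^{-\zeta sy}}{1+\tau}.$$
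For small $r$, the first expression gives $|B_y|\le Cr|y|$ when $y$ is complex with $|y|\le3\lambda$, and also for Poisson cells with $y\le1$. If a Poisson cell has $y>1$, then $\lambda\ge1/A$ and the second expression gives the same bound. A shifted cell has $b_i=-\varphi(s)+usa_i/\lambda$. Hence $\|b\|_U\le Crn+J/2\le\varepsilon_0n$.

Define
$$\beta_i=b_i-x_iB_\lambda-(y_i-\lambda x_i)\,\partial_yB_y|_{y=\lambda},$$
so that $\sum\beta_i=b-mB_\lambda$. For a Poisson cell, regard this as a function of $y$ on $|y|\le3\lambda$. It is $O(\lambda)$, vanishes at $0$, and has a double zero at $\lambda$. So it is $O(yd^2/\lambda^2)$ for $0\le y\le2\lambda$. For the other cells, bound its three terms separately, using $\lambda|x_i|\le\lambda+Cf_i/\lambda$. By (7), $\|\beta_i\|_U\le C\mathcal E_i$ in all cases. Lemma 4 and (5) now give (i).

Lemma 4 also applies to $\Phi_t$ for complex $|t|\le n/2$. Cauchy's estimates give (ii), because the derivative of $1-(1-e^{-\lambda})/\lambda$ is $D/\lambda^2$.

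For (iii), let $F=\Phi_t+\theta\Theta$, which is $O(n)$. If $\lambda$ is below a sufficiently small constant $\lambda_0$, take $\phi_0=\pi$. On $|\tau|\le4$ we have $F=\nu\tau+O(n\lambda^2|\tau|^2)$ with $\nu\asymp n\lambda$. Lemma 5(a) bounds the norm in (9) by $C\lambda^j(n\lambda)^{-j/2}\le Cn^{-j/2}$.

If $\lambda\ge\lambda_0$, then $F(e^z)=k_0z+\nu z^2/2+O(n|z|^3)$. Here $\nu\ge cn$, since the uniform variance is of order $n$ and the excess is nonnegative by Lemma 8. Lemma 5(b) applies with a small constant $\phi_0$.

It remains to check (3). The Poisson cells contribute at least $cn$ to $\mathbb EK$, and at most $n/Y$ of them have mean above $Y$. So for a large constant $Y$, those with $y_i\le Y$ have total mean at least $cn$. If $s$ is bounded away from $1$, comparing the outcomes $N_i=0,1$ bounds the modulus of each of their factors by $e^{-cy_i}$.

If instead $\zeta s$ is bounded away from $1$, every factor has modulus at most $e^{-c\mathbb ET_i}$. For Poisson cells of bounded mean, compare $N_i=1,2$. For large means, use the modulus $|e^{y(\zeta s-1)}+\tau e^{-y}|$. For shifted cells it is $|e^{a(\zeta s-1)}|$. This second estimate is needed only when $\lambda\ge\lambda_0$, and then $\mathbb ET\ge cn$. Both estimates also apply to the uniform schemes. ∎

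*Proof of Proposition 7.* Let $Q$ be a large constant.

**Case 1: $\mathcal E\ge Q$.** Put $k=\lfloor\mathcal E/Q\rfloor$ and $v=u\sqrt Q$. By Lemmas 8 and 9, the Taylor coefficients of $\Theta/k$ in $v$, through order five, are within $O(Q^{-1/2})$ of those of $\varsigma^2v^2/2$, for some $\varsigma\in[c,C]$. These constants do not depend on $Q$, provided $n\ge Q$.

Let $g_1,\ldots,g_6$ be the nodes of the Gaussian quadrature rule for the standard normal law. The linear system
$$\sum\pi_ie^{\varsigma g_iv}=e^{\varsigma^2v^2/2}+O(v^6)$$
is nonsingular, and its solution is strictly positive.

Given a real $t$ with $|t|\le n^{2/3}$, choose admissible $t_i$ with $\xi(t_i)-\xi(t)=\varsigma g_i\sqrt Q+O(1)$. By Lemma 9(ii), the coefficients of $\Phi_{t_i}-\Phi_t$ in $v$, through order five, are within $O(Q^{-1/2})$ of those of $\varsigma g_iv$. Fix $Q$ large enough that the perturbed system still has a positive solution. Then
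$$e^{\Theta/k}-\sum\pi_ie^{\Phi_{t_i}-\Phi_t}=O(|u|^6).\tag{10}$$
The bound holds throughout the disc by Schwarz's lemma. Setting $u=0$ gives $\sum\pi_i=1$.

By (9), replacing $[e^{\Phi_t+\theta\Theta}]$ with $\sum\pi_i[e^{\Phi_{t_i}+(\theta-1/k)\Theta}]$ costs $O(n^{-3})$ in norm. Start at $(t,\theta)=(0,1)$ and repeat $k$ times, treating the $\pi_i$ as transition probabilities. Stop if $|t|>n^{2/3}$. The total cost is $O(kn^{-3})=O(n^{-2})$.

The coefficient of $u$ in (10) shows that $\xi(t)$ evolves as a martingale with bounded increments, plus a total drift $O(1)$. By Azuma's inequality, the probability of stopping early is $O(e^{-cn^{1/3}})$. The stopped vectors have bounded norm by (9), so they can be replaced by any element of $V_n$. Every other final vector is within $O(e^{-cn})$ of $V_n$.

**Case 2: $\mathcal E<Q$.** Let $\omega=\partial_t\Phi_t|_{t=0}/\xi'(0)=u+O(u^2)$. For bounded $t$, Lemma 9 gives
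$$\Phi_t-\Phi_0=\xi(t)\omega+O(|u|^2/n).\tag{11}$$
Expand
$$e^\Theta=1+\mu_1\omega+\mu_2\omega^2/2+\mu_3\omega^3/6+O(|u|^4).$$
Put $v_*=\lambda^{-2}\sum W_i$ and $\ell=D/\lambda\le1$. Lemmas 8 and 9 give
$$\mu_1=O(1/n),\qquad\mu_2=v_*+O(1/n),\qquad|\mu_3|\le C\mathcal E,\qquad\ell^2\chi(m)+c\mathcal E\le v_*\le C\mathcal E.$$

We construct a bounded random variable $Z$ on the lattice $\ell(m-\mathbb Z)$ whose first three moments are $0,v_*,\mu_3$. Choose a lattice point $Y$ whose absolute value is a large constant. Give it mass $p\le1/2$. Place the remaining mass at the two lattice points adjacent to $-pY/(1-p)$, so that the mean is zero.

The second moment is continuous in $p$ and lies between $pY^2$ and $\ell^2\chi(m)+3pY^2$. It therefore equals $v_*$ for some $p$ with $c\mathcal E/3\le pY^2\le v_*$. For large $|Y|$ the two other points lie in $[-2,2]$, so the third moment differs from $pY^3$ by at most $2v_*$. It is consequently at least $|\mu_3|$ for large positive $Y$, and at most $-|\mu_3|$ for large negative $Y$. A mixture of these two laws gives $Z$.

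A value $Z=\ell(m-m')$ corresponds to the bounded admissible value $t=n(m-m')/m'$, and $\xi(t)=Z+O(1/n)$. Move mass $O(1/n)$ to a bounded admissible point with $|\xi|\ge1$, of the appropriate sign, so that $\mathbb E\xi(t)=\mu_1$ exactly. By (11),
$$e^\Theta-\mathbb Ee^{\Phi_t-\Phi_0}=O(|u|^2/n+|u|^4).$$
Apply (9) to its quadratic term, its cubic term and its remainder. The total is $O(n^{-2})$. ∎

When repeats are rare, a few cells may be much larger than $\lambda$. The next lemma removes them by conditioning. Put $\varepsilon=\varepsilon_0/100$.

**Lemma 10.** *If a balanced Poisson scheme has $\mathbb E(N-K)\le\varepsilon n/3$, its law satisfies $\operatorname{dist}(\boldsymbol P)\le Cn^{-2}$.*

*Proof.* Realize cell $i$ as a unit-rate Poisson process on an interval of length $y_i$. We use successive levels $\eta=1,1/2,1/4,\ldots$. At level $\eta$, continue scanning each interval in which no point has been found, until a point is found or the unscanned length is at most $\eta$.

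By the strong Markov property, the conditional cells are independent. They are Poisson with mean at most $\eta$, or shifted with parameter at least $\eta$. Let $Z$ be the conditional expectation of $T$. Stop after the first level at which $Z>\varepsilon n\eta$ or $\eta\le n^{-4}$.

We do not stop at level $1$, because $y\le e(y-1+e^{-y})$ for $y\ge1$ gives $Z\le e\,\mathbb ET<\varepsilon n$. Any later level $\eta$ starts with $Z\le2\varepsilon n\eta$. The updated contributions of the Poisson cells are independent, lie in $[0,2\eta]$, and have their old contributions as means. A Chernoff bound gives $Z\le4\varepsilon n\eta$ except with probability $e^{-cn}$. There are $O(\log n)$ levels, so we may assume this bound and (2) at the end.

Histories ending with $Z\le\varepsilon n\eta$ have $Z\le n^{-3}$. Replacing their laws by $\boldsymbol v_{n,\infty}$ costs $O(\sqrt n\,n^{-3})$ in total.

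For the other histories, $J\le Z/\eta\le4\varepsilon n$. By (2), a tilt by $1+o(1)$ balances the scheme. It multiplies all cell parameters, and also $Z$, by $1+o(1)$. Since $\lambda/3\le1-(1-e^{-\lambda})/\lambda\le\lambda/2$ for $\lambda\le1$, the balanced scheme has
$$\varepsilon\eta\le\lambda\le13\varepsilon\eta.$$
It satisfies Proposition 7 with $A=2/\varepsilon$. ∎

## 5 Large loads

In this section $T_i=\mathbf 1\{N_i=0\}$. A *modified* cell with parameters $(a,q)$ is zero with probability $q$, and otherwise is $\operatorname{Poisson}(a)$ conditioned to be positive. Its mean is $y=(1-q)a/(1-e^{-a})$ and its variance is $y+y(a-y)$. Hence
$$(1-q)a\le y\le a+1,\qquad\operatorname{Var}N_i\ge y-1.\tag{12}$$
The last bound follows from $y(y-a)\le a^2e^{-a}/(1-e^{-a})^2\le1$.

**Proposition 11.** *There is an absolute constant $A_1$ with the following property. Consider a balanced scheme with $L$ cells, and put $\lambda=n/L$ and $\rho=e^{-\lambda}$. Suppose that $A_1\le\lambda\le5\log n$ and that each cell is either*

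- *Poisson, with $y_i\ge0.98\lambda$; or*
- *modified, with $a_i\le0.995\lambda$ and $\rho^{0.995}\le q_i\le\rho^{0.98}$.*

*Then its law satisfies $\operatorname{dist}(\boldsymbol P)\le Cn^{-2}$.*

In the proof, constants are absolute, and $o(1)$ denotes a quantity made uniformly small by taking $A_1$ and then $n$ large. Every $\delta_i$ is nonnegative, and modified cells have $\rho\le\delta_i\le\rho^{0.98}$. Put
$$\Delta=\sum\delta_i=\sum q_i-L\rho\le L\rho^{0.98},\qquad\Theta=\Psi-\Psi_L=\sum_{j\ge1}\Theta_j\tau^j.$$

**Lemma 12.** *We have*
$$\Theta_1^0=\Delta,\qquad|\Theta_j|\le C\Delta\rho^{0.96j-1},\qquad|\Theta_j-\Theta_j^0|\le C\Delta\rho^{0.96j-1}/n.\tag{13}$$
*For $|\tau|\le\rho^{-0.96}$ and $|m-L|\le L/(2\lambda)$,*
$$\partial_m\Psi_m=O(1),\qquad\partial_m^2\Psi_m=O(1/n),\qquad\partial_m(\Psi_m-\Psi_m^0)=O(1/n).\tag{14}$$
*Formula (4) holds with $\phi_0=\pi$ for the scheme and for the uniform schemes in this range. For real $m$ in this range, $0\le\theta\le1$, integer $l$, and $G$ as in Lemma 5 with $j\le6$,*
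$$\|[\zeta^lGe^{\Psi_m+\theta\Theta}]\|\le C(L\rho)^{-j/2}.\tag{15}$$

*Proof.* Let $|\tau|\le\rho^{-0.96}$ and $s\in U$. Now $B_y=\log(1+\tau e^{-ys})$. For $y\ge0.98\lambda$, this function and its first two derivatives in $y$ are $O(\rho^{0.01})$.

For a modified cell, with $g=(e^{as}-1)/(e^a-1)$,
$$b_i=(a-y)(s-1)+\log\frac{1-e^{-as}}{1-e^{-a}}+\log(1-q+q\zeta/g).$$
Here $|a-y|\le1$, the displayed quotient is within $0.01$ of $1$, and $|q\zeta/g|=O(\rho^{0.01})$. Thus every $b_i$ is $O(1)$, and $\|b\|_U\le Cn/\lambda\le\varepsilon_0n$.

Put $\beta_i=b_i-B_\lambda-d_i\,\partial_yB_y|_{y=\lambda}$, so that $\sum\beta_i=b-LB_\lambda$. For a Poisson cell, $\beta_i=O(\min(d_i^2,|d_i|))$. For a modified cell, $\beta_i=O(1)$. Both bounds are $O(\delta_i/\rho)$. Lemma 4 and Cauchy's estimates give (13).

For complex $|m-L|\le L/\lambda$, we have $\|mB_{n/m}\|_U\le CL\rho^{0.03}$. Hence $\Psi_m=O(L\rho^{0.03})$ and $\Psi_m-\Psi_m^0=O(L\rho^{0.03}/n)$. Cauchy's estimates in $m$ give (14).

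For real $m$ and $|\tau|\le4$, Cauchy's estimates in $\tau$ give
$$\Psi_m=\nu_m\tau+O(L\rho^{1.95}|\tau|^2),\qquad\nu_m=me^{-n/m}+O(L\rho^{0.99}/n)\asymp L\rho.$$
Also $\Theta=\Theta_1\tau+O(\Delta\rho^{0.92}|\tau|^2)$ with $\Theta_1=\Delta(1+o(1))$. In both places we used $\rho\ge n^{-5}$. Lemma 5(a) gives (15).

Finally, write $a_i=y_i$ for Poisson cells. On the torus, the factor of any cell has modulus at most
$$e^{-0.98a_i}+\frac{e^{a_i\operatorname{Re}s}+1}{e^{a_i}-1}.$$
For $|\arg s|>1/200$ and $a_i$ above an absolute constant, this is at most $e^{-ca_i}$. The parameters of those cells sum to at least $n-CL\ge n/2$. This proves (3), and the same argument covers the uniform schemes. ∎

*Proof of Proposition 11.* Put $R=\rho^{-0.9}$ and $u=\tau/R$. By (15), a factor $G=O(|u|^j)$ costs
$$O\big((\rho^{0.8}/L)^{j/2}\big)=O(n^{-j/2}).\tag{16}$$
For integers $m$ with $|m-L|\le L/(4\lambda)$ and $-1\le i\le5$, let
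$$H_{m,i}=\zeta^i\exp(\Psi_{m-i}-\Psi_m).$$
By (14) and Schwarz's lemma, the exponent is $O(\rho^{0.96}|\tau|)$. Together with (13), this gives on $|u|\le1$
$$R^{-i}H_{m,i}=u^i+o(1)\quad(0\le i\le5),\qquad\Theta=R\Delta\,(u+o(1)).\tag{17}$$

**Case 1: $R\Delta\ge1$.** Let $k=\lfloor R\Delta\rfloor$ and $\alpha=R\Delta/k\in[1,2]$. By (17), the system
$$\sum_{i=0}^5\pi_iH_{m,i}=e^{\Theta/k}+O(|u|^6)$$
has a solution with $R^i\pi_i=\alpha^i/i!+o(1)>0$. Setting $u=0$ gives $\sum\pi_i=1$.

We may therefore replace $[\zeta^{L-m}e^{\Psi_m+\theta\Theta}]$ by a mixture of the corresponding vectors at $(m-i,\theta-1/k)$, at cost $O(n^{-3})$. Start from $(L,1)$ and repeat $k\le n$ times. The total change in $m$ is at most $5L\rho^{0.08}\le L/(4\lambda)$, so every step is available. The final vectors are within $O(e^{-cn})$ of $V_n$, and the total cost is $O(n^{-2})$.

**Case 2: $R\Delta<1$.** If $\Delta=0$, then $\Theta=0$ and we are done. Otherwise use (17) to solve
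$$\sum_{i=0}^3\pi_iH_{L,i}=e^\Theta+O(|u|^4).\tag{18}$$
The weights sum to $1$ and satisfy
$$\pi_0=1-o(1),\qquad\pi_1=\Delta(1+o(1)),\qquad|\pi_i|\le C\Delta R^{1-i}\quad(i=2,3).$$
By (16), the resulting signed mixture has error $O(n^{-2})$. We show that $\pi_2$ is positive and much larger than $|\pi_3|$.

Put $w=\zeta\exp(-\partial_m\Psi_m^0|_{m=L})$. Then $\log w(e^z)=Dz-D_2z^2/2+\cdots$, so
$$w=1+D\tau+w_2\tau^2+\cdots,\qquad2w_2=D^2-D-D_2=O(\lambda\rho).$$
By (14), the coefficients of $\tau$ and $\tau^2$ in $H_{L,i}$ and $w^i$ differ by $O(\rho^{0.96}/n)$. They agree exactly for $i=0$.

Let $\mu_1=\sum i\pi_i$ and $\mu_2=\sum i(i-1)\pi_i$. Comparing coefficients in (18), and using (13) and $\Delta<\rho^{0.9}$, gives
$$D\mu_1=\Delta\big(1+O(\rho^{-0.04}/n)\big),$$
$$D^2\mu_2=2\Theta_2^0+\Delta^2-2w_2\Delta/D+O(\Delta\rho^{0.86}/n).$$
Now $2\Theta_2^0=\sigma^2-L\rho D-\Delta$ and $\sum x_i-L=-\Delta/D$. Substituting (5), we obtain
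$$D^2\mu_2=\rho^2\sum h_i+\Big(\Delta^2-\sum\delta_i^2\Big)-\frac{\Gamma^2}S+O(\Delta\rho^{0.86}/n).\tag{19}$$

The term in parentheses is nonnegative. We claim that $h_i\ge\rho^{-0.98}\delta_i$. For a Poisson cell this follows from $\delta_i/\rho\le\rho^{-0.02}d_i^2/2$. For a modified cell, (12) gives
$$h_i\ge(0.005\lambda-1)^2-1-o(1)\ge1\ge\rho^{-0.98}\delta_i.$$

Next, $\sum d_i=0$ gives
$$\Gamma=\sum\big(y_i\delta_i-\rho d_i^2+\rho(y_i-\operatorname{Var}N_i)\big).$$
A Poisson summand equals $\lambda\delta_i-\rho d_i(1-e^{-d_i})$, which is $O(\lambda\delta_i)$ because $d_i\ge-\lambda$. A modified summand is $O(\lambda^2\delta_i)$ because $\delta_i\ge\rho$. Since $S\ge n-L$, it follows that
$$\Gamma^2/S\le C\lambda^4\Delta^2/n\le C\Delta\rho^{0.86}/n.$$
As $\rho^{-0.16}\le n^{0.8}$, equation (19) yields $\mu_2\ge\rho^{1.02}\Delta/2$. We have $\mu_2=2\pi_2+6\pi_3$ and $|\pi_3|\le C\rho^{1.8}\Delta$. Hence $\pi_2>0$ and
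$$|\pi_3|=o(1)\min(\pi_0,\pi_1,\pi_2).\tag{20}$$

If $\pi_3\ge0$, the proof is complete. Suppose $\pi_3<0$. On $1/3\le|\zeta|\le3$ we have $H_{L,i}=\zeta^i+o(1)$. There are therefore coefficients
$$(\alpha_{-1},\ldots,\alpha_3)=(1,-4,6,-4,1)+o(1),\qquad\alpha_3=1,$$
such that $\sum\alpha_iH_{L,i}=O(|\tau|^4)$. In particular they sum to zero. With $\pi_{-1}=0$, (20) shows that the numbers $\pi_i+|\pi_3|\alpha_i$ are probability weights. By (15), changing to these weights costs at most
$$C\rho^{2.7}(L\rho)^{-2}=C\lambda^2\rho^{0.7}n^{-2}\le Cn^{-2}.\qquad∎$$

*Proof of Theorem 2.* The function $\operatorname{dist}$ is convex and continuous. By de Finetti's theorem and approximation by finite distributions, it suffices to treat a balanced Poisson scheme. Put $\lambda_*=n/\mathbb EK$.

Suppose $\lambda_*\le A_1+1$. If $\mathbb E(N-K)\le\varepsilon n/3$, apply Lemma 10. Otherwise the parameter $\lambda$ of Proposition 7 lies in $[2\varepsilon/3,A_1+1]$, and that proposition applies with an absolute $A$.

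Suppose $\lambda_*\ge4\log n$. By a Chernoff bound, $K_n\le n/(3\log n)$ except with probability $O(n^{-2})$. For $k\le n/(3\log n)$, the law $\boldsymbol v_{n,k}$ is within $2ke^{-n/k}\le2n^{-2}$ of the unit mass at $k$. So the mixture $\sum_k\mathbb P(K_n=k)\boldsymbol v_{n,k}$ suffices.

In the remaining range put $q_*=e^{-0.99\lambda_*}$. A Poisson cell with mean $y<0.99\lambda_*$ is a mixture of the zero cell and the modified cell $(y,q_*)$. The latter has weight $(1-e^{-y})/(1-q_*)$. Reveal these choices independently and discard the zero cells. The number $L$ of remaining cells is a sum of independent indicators, and
$$\mathbb EK\le\mathbb EL\le\mathbb EK/(1-q_*).$$
Outside an event of probability $O(e^{-cn^{1/3}})$, we have both (2) and $|L-\mathbb EL|\le n^{2/3}$. In particular $|n/L-\lambda_*|\le1$.

Under tilting by $e^\alpha$, the derivative of the total mean is the total variance. By (12), this is at least the total mean minus $L$. A tilt with $\alpha=O(n^{-1/3})$ therefore balances the scheme. It multiplies each Poisson parameter by $e^\alpha$. It multiplies the odds $q/(1-q)$ of a modified cell by $(e^a-1)/(e^{ae^\alpha}-1)=1+o(1)$, since $a\le4\log n$. With $A_1$ large enough, Proposition 11 applies.

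This proves the bound for large $n$. Increasing $C$ covers all $n$. ∎

## 6 Complements

*Proof of Corollary 3.* Duality between $\ell^1$ and $\ell^\infty$ gives, for every probability vector $\boldsymbol P$,
$$\tfrac12\operatorname{dist}(\boldsymbol P)=\max_{0\le f\le1}\Big(\sum_kf(k)\boldsymbol P(k)-\max_{1\le m\le\infty}\mathbb Ef(K_{n,m})\Big).$$
Theorem 2 gives the inequality, and Theorem 1 gives its sharpness. ∎

Let $d_n$ be the supremum of $\operatorname{dist}(\boldsymbol P)$ over the laws of $K_n$ for infinite exchangeable sequences. The two theorems say that
$$0<\liminf_{n\to\infty}n^2d_n\le\limsup_{n\to\infty}n^2d_n<\infty.$$
We have not optimized the constants, and we do not know whether $n^2d_n$ converges.
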